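# Minimal Value-at-Risk Capital in Networks of Stop-Loss and Quota-Share Reinsurance

Claude

*Autonomous unpublished manuscript*

Ceded loss functions are usually required to be increasing, partly to stop them from exploiting value-at-risk (VaR). This paper studies how much protection that requirement gives when a portfolio can be shared among any finite number of entities, each holding the VaR of its net loss at tail probability $\alpha$, with no consolidation and no charge for counterparty default. We prove that total capital under any increasing allocation is at least an explicit floor: the smallest retention at which every stop-loss cover on the individually capped losses has expected loss at most $\alpha$ per unit of limit. The main result is a converse for large portfolios. For every infinite exchangeable sequence of nonnegative losses, the minimal capital per policy converges to a value between the limiting floors at levels $\alpha$ and $2\alpha/3$. The upper bound uses only stop-loss treaties, quota-share treaties and pooling. The floor is exact for two losses with any dependence. It is also exact in the limit for independent, identically distributed losses with finite mean when $\alpha$ is small enough, but it is not exact in general.

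**Keywords:** value-at-risk (VaR); optimal reinsurance; retrocession; regulatory arbitrage; exchangeable risks

## Introduction

Solvency rules such as Solvency II set an insurer's capital by VaR, and this has shaped the theory of optimal reinsurance. Cai *et al.* (2008) and Tan and Weng (2012) minimize the VaR of one insurer over increasing convex ceded loss functions, the latter under a profitability constraint. They arrive at quota-share reinsurance, stop-loss reinsurance and combinations of the two. One of Tan and Weng's reasons for restricting the treaties is that VaR otherwise rewards withdrawing cover from the largest losses. This raises a question: how much does the restriction achieve when the reinsurers also hold VaR capital and can cede in turn?

Two extreme answers are known. With unrestricted transfers, Wang (2016), Embrechts *et al.* (2018) and Weber (2018) show that sufficiently many entities can reduce total capital to that of the best possible outcome. Their contracts give each entity the loss on its own small event, and are not increasing. On the other hand, increasing shares of a *single* loss are comonotonic, so their VaRs add up and nothing is saved.

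Neither answer covers increasing treaties on the individual losses of a portfolio. Bäuerle and Glauner (2018) and Boonen *et al.* (2025) treat several losses, but each insurer there cedes a function of its own loss to one reinsurer. To our knowledge, the minimal capital under general increasing allocations, or under repeated pooling and retrocession, has not been identified.

We show that it is governed by *loss on line*, the expected loss of a cover divided by its limit. This criterion gives a floor for every portfolio. For large exchangeable portfolios it determines the minimal capital up to a factor $4/e<3/2$ in $\alpha$, whatever the claim distribution and the common factor. Thus monotonicity prevents the complete collapse found for unrestricted transfers. However, the two treaties singled out by Tan and Weng already deliver, up to that factor, all the arbitrage that monotonicity allows. In Example 2 they remove more than three quarters of the capital of a fully pooled portfolio.

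The next two sections set up the model and translate the design of a network into operations on probabilities. The section after that gives the results and two examples, and the last section concludes. The main proofs are in Appendix A, with supporting lemmas in Appendix B.

## Network reinsurance model

Let $X=(X_1,\dots,X_n)$ be a vector of nonnegative losses. Fix $0<\alpha<1$ and put
$$\mathrm{VaR}_\alpha(Y)=\inf\{y:\Pr(Y>y)\le\alpha\}.$$
Write $|x|=\sum_i x_i$ for $x\in\mathbb R_+^n$. An *increasing allocation* is a finite family of Borel functions $f_j:\mathbb R_+^n\to\mathbb R_+$, nondecreasing in every coordinate, with $\sum_j f_j(x)=|x|$ for all $x$. No entity then gains from a larger claim. The minimal capital is
$$K_\alpha(X)=\inf\sum_j\mathrm{VaR}_\alpha(f_j(X)),\tag{1}$$
where the infimum is over all increasing allocations, with any number of entities.

A *network* starts from the positions $x_1,\dots,x_n$ and applies finitely many operations of three kinds:

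- **Quota-share:** replace a position $y$ by $ty$ and $(1-t)y$, where $0\le t\le1$.
- **Stop-loss:** replace $y$ by $y\wedge d$ and $(y-d)_+$, where $d\ge0$.
- **Pooling:** replace two positions by their sum.

Each final position is held by a separate entity. Every treaty is increasing and convex in the position it covers, and the final positions form an increasing allocation. Let $K^{\rm net}_\alpha(X)\ge K_\alpha(X)$ be the infimum in (1) over networks.

**Remark 1** Reinsurance premiums are fixed transfers between the entities. They cancel from both total VaR and total expected profit, so the premium principle plays no role.

For large portfolios we take an infinite exchangeable sequence $X_1,X_2,\dots$. By de Finetti's theorem, the losses are independent and identically distributed (i.i.d.) given some factor $\Theta$. Both minimal capitals are subadditive in $n$, since disjoint blocks of policies can be treated separately. Hence
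$$k_\alpha=\lim_n\frac{K_\alpha(X_1,\dots,X_n)}n,\qquad k^{\rm net}_\alpha=\lim_n\frac{K^{\rm net}_\alpha(X_1,\dots,X_n)}n$$
exist and equal the corresponding infima over $n$.

## Network reinsurance model reformulation

Consider an exchangeable sequence. A *cell* is a function of $\Theta$ with values in $[0,1]$. A list of cells $u_1,\dots,u_N$ is *realizable with width $w$* if, for some $n$, a network on $X_1,\dots,X_n$ has final positions $Y_{i,s}$, $i\le N$, $s\le n$, satisfying
$$0\le Y_{i,s}\le w,\qquad \Pr(Y_{i,s}>0\mid\Theta)\le u_i,$$
and all its other final positions have zero VaR. In that case
$$k^{\rm net}_\alpha\le w\,\#\{i:E[u_i]>\alpha\}.\tag{2}$$

**Lemma 1**

(a) If $h>0$ and $Ih\ge\mathrm{VaR}_\alpha(X_1)$, the cells $p_i=\Pr(X_1>ih\mid\Theta)$, $0\le i<I$, are realizable with width $h$.

(b) A realizable list stays realizable if cells are increased, or if every cell is repeated $R$ times and the width is divided by $R$.

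(c) A realizable list stays realizable, with the same width, after the *exchange* of two cells
$$(u,v)\longmapsto(uv,\ u+v-uv).\tag{3}$$

**Proof** For (a), successive stop-loss treaties cut $X_1$ into the layers $(X_1-ih)_+\wedge h$ and a remainder $(X_1-Ih)_+$ with zero VaR. Part (b) follows from the definition and quota-share splitting.

For (c), run the network on two disjoint blocks of $n$ policies. Pair each position of type $u$ with a position of type $v$ from the other block. Pool each pair and cede the excess over $w$. Both resulting positions are at most $w$. The ceded one is positive only if both inputs are, and the retained one only if at least one input is. Conditional independence of the blocks gives (3). ∎

**Remark 2** The map (3) is the erasure-channel recursion in Arıkan's (2009) polar codes, where it drives probabilities to $0$ or $1$. Here as many cells as possible must be steered to mean $\alpha$, by one sequence of exchanges that serves all values of $\Theta$.

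## Optimal capital and examples

For a vector of caps $q\in\mathbb R_+^n$, let $S_q=\sum_i X_i\wedge q_i$. A stop-loss cover on $S_q$ with retention $v$ has limit $(|q|-v)_+$. Define
$$L_\alpha(X)=\min\{v\ge0:\ E(S_q-v)_+\le\alpha(|q|-v)_+\text{ for all }q\}.\tag{4}$$
The admissible $v$ form a closed half-line containing $\mathrm{VaR}_\alpha(|X|)$, because $(s-v)_+/(|q|-v)$ is nonincreasing in $v<|q|$ when $s\le|q|$. We also use the lower-tail mean
$$\mathrm{LES}_\alpha(Y)=\frac1{1-\alpha}\int_\alpha^1\mathrm{VaR}_t(Y)\,dt=\max_{q\ge0}\frac{E[Y\wedge q]-\alpha q}{1-\alpha},\tag{5}$$
where the maximum is attained at $q=\mathrm{VaR}_\alpha(Y)$.

**Theorem 1** For every nonnegative random vector $X$ and every $0<\varepsilon<1$,
$$\sum_i\mathrm{LES}_\alpha(X_i)\le L_\alpha(X)\le K_\alpha(X)\le K^{\rm net}_\alpha(X)\le\frac{L_{\varepsilon\alpha}(X)}{1-\varepsilon}.$$
If $n=2$, then $L_\alpha(X)$, $K_\alpha(X)$ and $K^{\rm net}_\alpha(X)$ all equal
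$$\sup\{q_1+q_2:\ \Pr(X_1\ge q_1,\ X_2\ge q_2)>\alpha\}.\tag{6}$$

For example, two independent exponential losses with the same mean need only as much capital as one of them alone. The leftmost sum in Theorem 1 is a known lower bound for the VaR of a pooled portfolio (see Bernard *et al.*, 2017). The theorem shows that it survives every increasing allocation.

For an exchangeable sequence, put $M_q=E[X_1\wedge q\mid\Theta]$ and
$$\ell_\alpha=\min\{c\ge0:\ E(M_q-c)_+\le\alpha(q-c)_+\text{ for all }q\ge0\}.\tag{7}$$
This is at most $\mathrm{VaR}_\alpha(X_1)$. Our main result removes the factor on capital in Theorem 1 and needs no moment or shape assumption.

**Theorem 2** For every infinite exchangeable sequence of nonnegative losses,
$$\ell_\alpha\le k_\alpha\le k^{\rm net}_\alpha\le\ell_\beta\qquad\text{whenever }0<\beta<\frac e4\,\alpha.$$
In particular, one may take $\beta=2\alpha/3$.

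The next result describes cases where the remaining gap closes, and one where it does not.

**Theorem 3**

(a) For i.i.d. losses, $\ell_\alpha=\mathrm{LES}_\alpha(X_1)$. Denote this number by $c$. If
$$\alpha\,(\mathrm{VaR}_\alpha(X_1)-c)<\Pr(X_1>c)\,E(c-X_1)_+,\tag{8}$$
then $k_\alpha=k^{\rm net}_\alpha=c$. Every nondegenerate law with finite mean satisfies (8) for all sufficiently small $\alpha$.

(b) Let $F$ be a nondegenerate distribution function on $\mathbb R_+$ with finite mean, and let $0<\varepsilon<1$. There is $\eta>0$ such that $k^{\rm net}_\alpha\le\ell_{(1-\varepsilon)\alpha}$ whenever $\alpha\le\eta$ and the conditional distribution function $F_\Theta$ of $X_1$ satisfies $\int_0^\infty|F_\Theta-F|\,dx\le\eta$ almost surely.

(c) For i.i.d. Bernoulli$(1/2)$ losses and $\alpha=7/16$, we have $\ell_\alpha=1/9$ and $k_\alpha\ge3/20$. The constant $e/4$ in Theorem 2 cannot be replaced by any number above $16/17$.

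**Example 1** Take independent losses with either of the distributions used by Tan and Weng: exponential with mean 1,000, or Pareto with survival function $(2000/(x+2000))^3$. At $\alpha=1\%$, condition (8) reads $36.5<130.6$ and $63.9<122.2$, respectively. Table 1 gives the resulting capital.

**Table 1** Limiting capital per policy at $\alpha=1\%$

| Arrangement | Exponential | Pareto |
|---|---|---|
| Each policy held separately | 4605.2 | 7283.2 |
| All policies pooled | 1000.0 | 1000.0 |
| Best network, and best increasing allocation | 953.5 | 889.6 |
| Unrestricted nonnegative shares | 0 | 0 |

**Example 2** Systematic risk makes the saving much larger. Let each policy pay one unit with conditional probability $p=p(\Theta)$. The binding cap in (7) is $q=1$, so $\ell_\alpha$ is the least $c\ge0$ with $E(p-c)_+\le\alpha(1-c)$.

Suppose $\Pr(p>t)=(1-t)^{99}$, so that $E[p]=1\%$. Then $\ell_\alpha=\mathrm{VaR}_{100\alpha}(p)$ for $\alpha<1\%$. At $\alpha=0.5\%$, a pooled portfolio needs $\mathrm{VaR}_\alpha(p)=5.21\%$ per policy, whereas Theorem 2 gives
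$$0.69\%<k_\alpha\le k^{\rm net}_\alpha<1.09\%.$$
For large $n$, every entity can therefore meet the 99.5 per cent standard while total losses exceed total capital with probability above one third.

**Remark 3** In the language of credit ratings, $\mathrm{VaR}_\alpha(p)$ is the attachment point of the senior tranche under a default-probability criterion, and $\ell_\alpha$ is its attachment point under an expected-loss criterion. Guo *et al.* (2025) compare these criteria. For unit losses, Theorem 2 says that repeated pooling and tranching turns the first into the second, up to a factor $3/2$ in the threshold.

## Conclusion

Under increasing treaties and with no limit on the number of entities, total VaR capital is controlled by loss on line. For large exchangeable portfolios this criterion is accurate to a universal factor in $\alpha$, and stop-loss and quota-share treaties suffice to reach that accuracy.

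The constant in Theorem 2 is not shown to be optimal; the best one lies between $e/4$ and $16/17$. Our networks use many entities, and the optimum for a prescribed number remains open, although the floor still applies. Consolidated supervision and capital charges for counterparty default lie outside the model.

## Appendix A

### Derivation of the capital bounds

**Proof of Theorem 1**

*The floor.* The argument combines monotonicity with conservation of the total, in the manner of Crandall and Tartar (1980). Fix an increasing allocation and a vector $q$. Put $v_j=\mathrm{VaR}_\alpha(f_j(X))$ and $w_j=v_j\wedge f_j(q)$. Since $f_j(X\wedge q)$ is at most both $f_j(X)$ and $f_j(q)$,
$$E(f_j(X\wedge q)-w_j)_+\le\alpha\,(f_j(q)-w_j).$$
Summing gives $E(S_q-w)_+\le\alpha(|q|-w)$ for $w=\sum_jw_j$. By the monotonicity noted after (4), the inequality in (4) then holds at $v=\sum_jv_j\ge w$. As $q$ is arbitrary, $L_\alpha\le K_\alpha$.

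Now take $v=L_\alpha$ and $q_i=\mathrm{VaR}_\alpha(X_i)$. If $v<|q|$, then $E[S_q]-v\le\alpha(|q|-v)$, and (5) gives $v\ge\sum_i\mathrm{LES}_\alpha(X_i)$. If $v\ge|q|$, this is immediate.

*The upper bound.* We order the layers by a version of the smallest-last rule of Matula and Beck (1983). Let $v=L_{\varepsilon\alpha}$, $h>0$ and $w=(v+nh)/(1-\varepsilon)$. Let $q\ne0$ have coordinates that are multiples of $h$. On $\{S_q>w\}$,
$$\sum_iq_i\mathbf 1\{X_i>q_i-h\}\le S_q+nh\le(S_q-v)/\varepsilon.$$
Taking expectations on this event and using (4), we find an $i$ with $q_i>0$ and
$$\Pr(X_i>q_i-h,\ S_q>w)\le\alpha.\tag{A.1}$$

Start from such a vector with $q_i\ge\mathrm{VaR}_\alpha(X_i)$ for all $i$, and cede each $(X_i-q_i)_+$ to its own entity. Repeatedly lower by $h$ a coordinate satisfying (A.1), until $q=0$.

Then add the corresponding layers to a central account in the reverse order, each time ceding the excess over $w$ to a new entity. At stage $q$ the account retains $S_q\wedge w$, and the amount ceded is positive only on the event in (A.1). All ceded positions therefore have zero VaR, and total capital is at most $w$. Let $h\to0$.

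*Two losses.* Denote (6) by $v^*$. If $\Pr(X\ge q)>\alpha$, the inequality in (4) fails for every $v<|q|$. Hence $L_\alpha\ge v^*$.

Conversely, let $m$ be the least integer with $(m-1)h>v^*$. For nonnegative integers $i,j$ with $i+j=m-1$, pool $(X_1-ih)_+\wedge h$ with $(X_2-jh)_+\wedge h$ and cede the excess over $h$. The excess is positive only if $X_1>ih$ and $X_2>jh$, so it has zero VaR. So do $(X_1-mh)_+$ and $(X_2-mh)_+$. Total capital is at most $mh\le v^*+2h$. ∎

For Theorem 2 we divide the cells into *funded* cells $1-\delta_j$, for which full capital will be held, and *unfunded* cells $u_i$. An exchange between the two kinds acts by
$$u\mapsto u(1-\delta),\qquad\delta\mapsto\delta(1-u).\tag{A.2}$$
Both quantities fall by $u\delta$. Write $D=\sum_j\delta_j$, $U=\sum_iu_i$ and $U_Q=\sum_{i\in Q}u_i$.

**Proposition A.1** Let $\Theta$ take finitely many values $\theta$, with probabilities $\pi_\theta>0$. Consider $m\ge1$ funded cells and finitely many unfunded cells. Suppose that

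(i) $\delta_j\le a$ and $u_i\le1-a$ for all $i,j$, for some function $a(\theta)\in[0,1]$;

(ii) $E(U_Q-D)_+\le\beta\,\#Q$ for every set $Q$ of unfunded cells;

(iii) $\gamma\beta<\alpha$, where $\gamma=4/e$.

Then for every $\eta>0$ there is $R$ such that, starting from $R$ copies of each cell, finitely many exchanges leave at most $\eta R$ unfunded cells with mean above $\alpha$.

If, in addition, constants $0<\rho<\kappa$ satisfy
$$\kappa\le a\le1-\kappa,\qquad U-D\le\rho D\qquad\text{for every }\theta,\tag{A.3}$$
then (iii) is needed only with $\gamma=(4/e)^\chi$, where $\chi=(\rho/\kappa)^{\kappa/2}$.

**Proof** We keep a target $r_i(\theta)$ for what will remain in each unfunded cell. An exchange may overshoot one target and force the others up. A potential function will bound the cumulative increase.

Fix a small $\varepsilon>0$ and then a large $R$. From now on, sums run over the replicated cells, and $D_0$ is the initial value of $D$. Condition (i) is preserved by (A.2).

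*Step 1: invariants.* Call a state $\theta$ *active* while $D(\theta)\ge\varepsilon R$. All unfunded cells start *live*. Before each exchange, first update the active states, and then retire each cell that has $u_i(\theta)<\varepsilon$ in every active state. Stop when no live cell remains.

We maintain targets $r_i(\theta)\ge0$ and nondecreasing numbers $\Lambda(\theta)$ such that
$$r_i\le u_i\ \text{ for live }i,\qquad\sum_{i\text{ live}}(u_i-r_i)\le D\qquad\text{in each active state},\tag{A.4}$$
$$E[e^{-\Lambda}r_i]\le\beta\qquad\text{for every unfunded }i.\tag{A.5}$$
Lemma B.1, copied $R$ times, supplies initial targets with $\Lambda=0$ and $\sum_ir_i=(U-D)_+$. The targets of retired cells are frozen. In inactive states, all targets and $\Lambda$ are frozen.

*Step 2: one exchange.* Apply Lemma B.2 to the live cells and active states, with weights $\pi_\theta e^{-\Lambda(\theta)}$. This rearranges the targets, preserving (A.4), (A.5) and their sum in each state. It yields a live cell $i$ whose ratio $r_i/u_i$ is smallest in every active state where $u_i>0$. Exchange this cell with a funded cell $J$ drawn uniformly at random. The randomness serves only to prove that a good sequence exists.

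Fix an active state and write $u=u_i$, $\delta=\delta_J$ and $D'=D-u\delta$. If $r_i\le u(1-\delta)$, then (A.4) persists with the same targets.

Otherwise put $s=r_i/u>1-\delta$ and lower $r_i$ to $u(1-\delta)$. Let $Z=\sum(u_l-r_l)$, summed over the other live cells. If $Z\le D'$, then (A.4) again holds. If $Z>D'$, make a *correction*: raise each of those $r_l$ by $(u_l-r_l)(Z-D')/Z$. This restores (A.4).

By (A.4) before the exchange, and by the choice of $i$,
$$Z-D'\le u(s+\delta-1),\qquad u_l-r_l\le r_l\,\frac{1-s}{s}.\tag{A.6}$$
The first inequality shows that the sum of the targets does not increase. Together with Lemma B.3(a), the two inequalities show that each target grows by a factor of at most
$$1+\frac{u\varphi(\delta)}{D'},\qquad\text{where }\varphi(\delta)=(1-\sqrt{1-\delta})^2.$$
At a correction we therefore add $u\varphi(\delta)/D'$ to $\Lambda$, which preserves (A.5).

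*Step 3: duration.* The chosen cell has $u\ge\varepsilon$ in some active state. So each exchange lowers $\sum_\theta D(\theta)$ by at least $\varepsilon^2/m$ in conditional expectation. That sum starts at $O(R)$. Hence the number $T$ of exchanges has expectation $O(R)$. Here and below, implied constants may depend on $\varepsilon$ and the data, but not on $R$.

*Step 4: the potential.* Fix an active state, so that $a>0$. Define
$$g(y)=\int_0^y\frac{\varphi(t)}{t^2}\,dt,\qquad G=\sum_j\delta_j\,g(\delta_j/a),\qquad H=\sum_j\varphi(\delta_j).$$
By Lemma B.3(b), $G/D\le\log(4/e)$ and $aG/2\le H$.

Let $E_J$ denote the average over the next draw, and let $\Delta$ denote the change in one exchange. Lemma B.3(c) and (A.2) give
$$E_J\Delta G\le-\frac{u}{mR}(G+H),\qquad E_J\Delta D=-\frac{u}{mR}D.$$
We have $|\Delta G|\le1$, $|\Delta D|\le1$, $G\le D$ and $D\ge\varepsilon R$. Taylor's formula therefore gives, for $0\le\nu\le1$,
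$$E_J\,\Delta\!\left(\frac G{D^{1+\nu}}\right)\le\frac{u\,(\nu G-H)}{mR\,D^{1+\nu}}+O(D^{-2-\nu}).\tag{A.7}$$
Step 2 gives
$$E_J\Delta\Lambda\le\frac{uH}{mRD}+O(D^{-2}).$$
Taking $\nu=0$ in (A.7), we see that $\Psi=\Lambda+G/D$ satisfies
$$\Psi_0\le\log\gamma,\qquad\Psi\ge\Lambda,\qquad E_J\Delta\Psi\le O(R^{-2}),\qquad|\Delta\Psi|=O(R^{-1}).\tag{A.8}$$

Under (A.3), put $D_1=\rho D_0/\kappa$ and use instead
$$\Psi=\Lambda+\frac GD\min\{1,(D_1/D)^{\kappa/2}\}.$$
At a correction, $s>1-a\ge\kappa$, and the targets sum to at most $\rho D_0$. So (A.6) gives
$$D-1<Z\le\rho D_0(1-\kappa)/\kappa=D_1-\rho D_0.$$
Once $R\ge1/(\rho\varepsilon)$, no correction can therefore occur while $D>D_1$. In that range apply (A.7) with $\nu=\kappa/2$, noting that $\nu G\le aG/2\le H$. When $D\le D_1$, the previous calculation applies. Thus (A.8) holds with the smaller $\gamma$.

Freeze $\Psi$ when the state becomes inactive. By (A.8), $\Psi_T-\Psi_0$ is at most $O(T/R^2)$ plus a stopped martingale with increments $O(R^{-1})$. By Step 3, the first term has mean $O(1/R)$ and the martingale has second moment $O(1/R)$. There are finitely many states. Hence, for large $R$, some finite sequence of draws ends with
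$$\Lambda(\theta)\le\log\gamma+\varepsilon\qquad\text{for all }\theta.$$
Fix this sequence. By (A.5), $E[r_i]\le e^\varepsilon\gamma\beta$ for every $i$.

*Step 5: the final cells.* If cell $i$ is live when state $\theta$ becomes inactive, let $t_i(\theta)=u_i(\theta)-r_i(\theta)$ at that moment. Otherwise let $t_i(\theta)=0$; in this case the cell retired with $u_i(\theta)<\varepsilon$. By (A.4), $\sum_it_i\le\varepsilon R$ in every state. Since unfunded cells only decrease, at the end
$$E[u_i]\le e^\varepsilon\gamma\beta+\varepsilon+E[t_i].$$
Put $\sigma=(\alpha-\gamma\beta)/2$. Choose $\varepsilon\le\eta\sigma$ so small that $e^\varepsilon\gamma\beta+\varepsilon\le\alpha-\sigma$. Then $E[u_i]>\alpha$ requires $E[t_i]>\sigma$, which holds for at most $\eta R$ cells. ∎

**Proof of Theorem 2** Take $v=L_\alpha(X_1,\dots,X_n)$ and equal caps $q$ in (4). Conditional Jensen's inequality gives $E(M_q-v/n)_+\le\alpha(q-v/n)_+$. Thus $\ell_\alpha\le v/n$, and Theorem 1 gives $\ell_\alpha\le k_\alpha$.

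For the upper bound, let $c=\ell_\beta$. Choose $h>0$ with $c/h$ an integer, and put $m=c/h+1$. Take the cells $p_0\ge\dots\ge p_{I-1}$ of Lemma 1(a), with $I>m$, and fund the first $m$. Condition (i) holds with $a=1-p_{m-1}$.

For $i\ge1$ we have $hp_i\le M_{ih}-M_{(i-1)h}$. Hence any set $Q$ of $t\ge1$ unfunded cells satisfies
$$h(U_Q-D)\le h\sum_{i<m+t}p_i-hm\le M_{c+th}-c.\tag{A.9}$$
By (7), condition (ii) holds.

Now round each $p_i$ up to a multiple of $\zeta$, where $1/\zeta$ is a large integer. The list remains ordered and realizable. It takes finitely many values, which we use as states. Condition (i) holds with $a$ defined from the rounded cell. Conditions (ii) and (iii) hold with $\beta+I\zeta$ in place of $\beta$, if $\zeta$ is small.

Proposition A.1, Lemma 1 and (2) give
$$k^{\rm net}_\alpha\le\frac hR(mR+\eta R)=c+(1+\eta)h.$$
Let $h\to0$. ∎

**Proof of Theorem 3**

(a) Here $M_q=E[X_1\wedge q]$ is deterministic, so (5) and (7) give $\ell_\alpha=c$. Put $q=\mathrm{VaR}_\alpha(X_1)$ and $I=\lceil q/h\rceil$. Then $p_i>\alpha$ exactly when $i<I$. Let $m$ be the least integer with
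$$(1-\alpha)m>\sum_{i<I}(p_i-\alpha).$$
Comparing the sum with $\int_0^q(\Pr(X_1>x)-\alpha)\,dx=(1-\alpha)c$ gives $c<mh\le c+2h$. It suffices to prove $k^{\rm net}_\alpha\le mh$ for small $h$. If $m\ge I$, this follows from (2).

Otherwise fund the first $m$ cells, leaving $m'=I-m$ unfunded. Let $\delta_j^0$ and $D_0$ be the initial values of $\delta_j$ and $D$, and put $b=p_m$. Then $u_i\le b\le1-\delta_j^0$. As $h\to0$,
$$m'h\to q-c,\qquad hD_0\to E(c-X_1)_+,\qquad b\to\Pr(X_1>c).$$
So (8) gives $\alpha m'<bD_0$ for small $h$.

Define $\beta$ by $\sum_i(u_i-\beta)=D$. The choice of $m$ gives $\beta<\alpha$, and exchanges preserve this identity. Repeatedly exchange the unfunded cell with the largest value $u$ and the funded cell with the largest value $\delta$.

At all times $\delta_j\ge\delta\delta_j^0$. This is clear for an unused funded cell. For a used one, $\delta_j$ was largest just before its last use, hence at least the present $\delta$, and was then multiplied by at least $1-b\ge\delta_j^0$. Thus $D\ge\delta D_0$.

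We claim that no $u_i$ falls below $\beta$. At a first violation we would have $u(1-\delta)<\beta$, and hence $\delta>0$, $u-\beta<u\delta$ and $u<\alpha/b$. This gives the contradiction
$$D\le m'(u-\beta)<m'\alpha\delta/b<\delta D_0.$$
It follows that $u-\beta\le D$ throughout. While $u>\alpha$, each exchange multiplies $D$ by at most $1-\alpha/m$. So all unfunded cells are at most $\alpha$ after finitely many exchanges, and (2) applies.

Finally, let $X_1$ be nondegenerate with finite mean $\mu$. As $\alpha\to0$, we have $\alpha q\to0$ and $c\uparrow\mu$. The right side of (8) then has lower limit at least $\Pr(X_1>\mu)E(\mu-X_1)_+>0$.

(b) Let $Y$ have distribution $F$ and mean $\mu$, and put $c=\ell_{(1-\varepsilon)\alpha}$. We have $|M_q-E[Y\wedge q]|\le\eta$ for all $q\le\infty$. So (7) gives, for every finite $q$,
$$E[Y\wedge q]-\eta-\eta q\le c\le\mu+\eta.$$
Hence $c\to\mu$ as $\eta\to0$, uniformly over the portfolios and levels allowed.

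Choose $t,\kappa>0$ such that $F(\mu-2t)$ and $1-F(\mu+2t)$ both exceed $2\kappa$. Put $d=E(\mu-Y)_+/2$. Choose $0<\rho<\kappa$ so small that $(1-\varepsilon)(4/e)^\chi<1$. For small $\eta$, almost surely,
$$2\kappa\le F_\Theta(c)\le1-2\kappa,\qquad c-M_c\ge d,\qquad M_\infty-c\le\rho d/2.$$
The bounds on $F_\Theta(c)$ follow by averaging $F_\Theta$ over $[\mu-2t,\mu-t]$ and $[\mu+t,\mu+2t]$.

Repeat the proof of Theorem 2 with $\beta=(1-\varepsilon)\alpha$. Before rounding, $a=F_\Theta(c)$, $hD\ge c-M_c$, and $h(U-D)\le M_\infty-c$ by (A.9). Thus (A.3) holds after sufficiently fine rounding, and the second part of Proposition A.1 gives $k^{\rm net}_\alpha\le c$.

(c) Here $\ell_\beta=(1/2-\beta)/(1-\beta)$ for $\beta<1/2$. We use the edge-isoperimetric theorem for the cube (Harper, 1964; Hart, 1976; see Lev, 2015, for this form). It states that a set $A\subset\{0,1\}^n$ with $x2^n$ points has at least $2^n\tau(x)$ edges to its complement, where
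$$\tau(x)=\sum_{i\ge0}2^{-i}\operatorname{dist}(2^ix,\mathbb Z).$$
The sum of the first four terms is linear between multiples of $1/16$. At $0,1/16,\dots,7/16$ it equals $0,4,6,8,8,10,10,10$ sixteenths. Hence $\tau(x)\ge10x/7$ for $x\le7/16$.

Take an increasing allocation with VaRs $v_j$. The sets $\{f_j>t\}$ with $t\ge v_j$ have probability at most $7/16$. Along each of the $n2^{n-1}$ edges, the increments of the $f_j$ are nonnegative and sum to one. Integrating the edge bound over $t\ge v_j$ and summing over $j$ gives
$$\sum_jE(f_j(X)-v_j)_+\le\frac7{10}\cdot\frac n2.$$
Since $\sum_jE[f_j(X)]=n/2$, we obtain $\sum_jv_j\ge3n/20$. Finally, $\ell_\beta<3/20$ whenever $\beta>7/17=(16/17)\alpha$. ∎

## Appendix B

### Supporting lemmas

**Lemma B.1** Under condition (ii) of Proposition A.1, there are functions $r_i$ with $0\le r_i\le u_i$, $\sum_ir_i=(U-D)_+$ and $E[r_i]\le\beta$.

**Proof** Join a source to each state $\theta$ with capacity $\pi_\theta(U(\theta)-D(\theta))_+$. Join $\theta$ to cell $i$ with capacity $\pi_\theta u_i(\theta)$, and each cell to a sink with capacity $\beta$. A cut whose source side contains exactly the cells in $Q$ has capacity at least
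$$\beta\,\#Q+E\min\{(U-D)_+,\,U-U_Q\}=\beta\,\#Q+E(U-D)_+-E(U_Q-D)_+.$$
By (ii), this is at least $E(U-D)_+$. The max-flow min-cut theorem gives a flow saturating every source edge. Define $\pi_\theta r_i(\theta)$ to be its value on the edge from $\theta$ to $i$. ∎

**Lemma B.2** Let $0\le r_i(\theta)\le u_i(\theta)$ be finite nonempty arrays, and let $\omega_\theta>0$. One can change $r$, keeping these bounds and all the sums $\sum_ir_i(\theta)$ and $\sum_\theta\omega_\theta r_i(\theta)$, so that some index $i$ satisfies
$$\frac{r_i(\theta)}{u_i(\theta)}\le\frac{r_l(\theta)}{u_l(\theta)}$$
for all $l,\theta$ for which both denominators are positive.

**Proof** Among the admissible arrays, minimize $\sum\omega_\theta r_i(\theta)^2/u_i(\theta)$, summed over entries with $u_i(\theta)>0$. Write $s=r/u$ on those entries.

If no index has the stated property, there is a cycle $i_1,\dots,i_N,i_{N+1}=i_1$ and states $\theta_1,\dots,\theta_N$ with $s_{i_{t+1}}(\theta_t)<s_{i_t}(\theta_t)$. For each $t$, move the amount $z/\omega_{\theta_t}$ from $r_{i_t}(\theta_t)$ to $r_{i_{t+1}}(\theta_t)$. This preserves both families of sums, and it respects the bounds for small $z>0$. The derivative of the objective at $z=0$ is
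$$2\sum_t\big(s_{i_{t+1}}(\theta_t)-s_{i_t}(\theta_t)\big)<0,$$
contradicting minimality. ∎

**Lemma B.3** Let $\varphi$ and $g$ be as in the proof of Proposition A.1.

(a) For $0<s\le1$ and $0\le\delta\le1$, we have $(s+\delta-1)(1-s)/s\le\varphi(\delta)$.

(b) We have $g(1)=\log(4/e)$. For $0\le y\le1$, $g(y)\le y/2$ and $\varphi(y)\ge y^2/4$.

(c) If $0\le\delta\le a$, $a>0$ and $0\le u\le1-a$, then $\delta'=(1-u)\delta$ satisfies
$$\delta'g(\delta'/a)\le(1-u)\,\delta\,g(\delta/a)-u\varphi(\delta).$$

**Proof** (a) With $v=1-\delta$, the left side equals $1+v-s-v/s$, which is at most $1+v-2\sqrt v$.

(b) The function $\varphi(t)/t^2=(1+\sqrt{1-t})^{-2}$ increases from $1/4$ to $1$. Substituting $z=\sqrt{1-t}$ gives
$$g(1)=\int_0^1\frac{2z}{(1+z)^2}\,dz=2\log2-1<\frac12.$$
Since $g$ is convex and $g(0)=0$, it follows that $g(y)\le y/2$.

(c) We may assume $\delta>0$. The interval $[\delta'/a,\delta/a]$ has length $u\delta/a$ and lies to the right of $\delta$. Therefore
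$$g(\delta/a)-g(\delta'/a)\ge\frac{u\varphi(\delta)}{a\delta}.$$
Multiply by $\delta'=(1-u)\delta$ and use $1-u\ge a$. ∎
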